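\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Stochastic Bandits with Anonymous Feedback:\\ Minimax Regret for Every Delay Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic $K$-armed bandits in which rewards arrive after random delays and the learner sees only the total that arrives in each round. Existing guarantees pay an additive term of order at least $K$ times the mean delay $\bar\tau$, and it has been open what this anonymity must cost. For every known delay distribution, every $K$ and every horizon $T\ge K$, we determine the minimax regret up to logarithmic factors, in terms of a Kolmogorov width. The cost depends on the shape of the distribution. It is $K\bar\tau^{2/3}$ for geometric and uniform delays, and $K\bar\tau^{2r/(2r+1)}$ for sums of $r$ such delays. The worst distribution with median $\tau$ costs $\Theta(\tau+K\tau/\log\tau)$. Our general lower bound uses Poisson reward counts. We also prove the exponent $2/3$ and the worst-case rate with a single Bernoulli reward per pull.
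\end{abstract}

\section{Introduction}

The outcome of a decision is often late, and often cannot be traced to its cause. A retailer that rotates advertisements sees its daily sales, but does not see which advertisement led to which sale. Pike-Burke {\em et al.}~\cite{pike} modeled this as a bandit problem with {\em delayed, aggregated anonymous feedback}, and asked what the loss of attribution costs. Their algorithm holds each arm for much longer than the mean delay $\bar\tau$, which adds a term of order at least $K\bar\tau$ to the regret. They left lower bounds for the model open. When rewards are delayed but labeled, the additive cost is now known to be only about the median delay \cite{lancewicki}.

We answer the minimax form of this question for each delay distribution separately. The expected observations are a convolution of the played means with the delay distribution. We show that the regret is governed by how many arms can be recovered from this convolution in a given time. For common distributions, an optimal learner switches arms long before their rewards have arrived, and pays polynomially less than $K\bar\tau$. The factor $K$, however, remains.

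\subsection{Problem Setting}\label{sec:setting}

There are $K$ arms, a horizon $T\ge K\ge2$, and a delay distribution $p=(p_0,p_1,\dots)$ that is common to all arms. The learner knows $K$, $T$ and $p$. Round $t$ proceeds as follows:
\begin{itemize}[itemsep=0ex]
\item The learner pulls an arm $A_t\in[K]=\{1,\dots,K\}$.
\item The pull produces a list of $M_t$ rewards in $[0,1]$, drawn afresh from a distribution that depends only on the arm. The expected total is $\mu_{A_t}\in[0,1]$, and $\EE e^{M_t}\le6$ for each arm.
\item Each reward receives an independent delay $j\sim p$ and arrives at the end of round $t+j$.
\item The learner observes $Y_t$, the sum of the rewards arriving in round $t$ plus an independent Poisson background count with unknown mean $\beta\in[0,1]$.
\end{itemize}
The {\em single-reward model} of \cite{pike} is the case $M_t=1$, $\beta=0$. In the {\em count model}, a pull of arm $a$ produces a Poisson$(\mu_a)$ number of unit rewards, and the background represents sales that no advertisement caused.

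The regret is $R_T=\EE\sum_{t=1}^T(\max_a\mu_a-\mu_{A_t})$. We write $R_T^*(p)$ for its minimax value over all instances with delay distribution $p$. Throughout,
\[
F(m)=\sum_{j<m}p_j ,
\]
and $\tau\ge2$ denotes an integer upper bound on the median, meaning that $F(\tau+1)\ge\frac12$. The constants $c,C>0$ are universal and may change between occurrences, $\|\cdot\|$ is the Euclidean or operator norm, and $\tilde O,\tilde\Theta$ hide powers of $\log T$.

\subsection{Related Work}

With labeled rewards, Joulani {\em et al.}~\cite{joulani} obtain regret $O(\sqrt{KT\log T}+K\bar\tau)$. The results of Lancewicki {\em et al.}~\cite{lancewicki} improve this to $\tilde O(\sqrt{KT}+\tau)$, and Schlisselberg {\em et al.}~\cite{schlisselberg} obtain a dimension-free delay term for linear bandits. Vernade {\em et al.}~\cite{vernade} study censored conversions and assume, as we do, that the delay distribution is known.

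With anonymous rewards and known $\bar\tau$, the bound of \cite{pike} is $O(\sqrt{KT\log K}+K\bar\tau\log T)$, and the last logarithm can be removed under further assumptions. Garg and Akash \cite{garg} allow a reward to be split over several rounds. Wang {\em et al.}~\cite{wang} dispense with knowledge of the delay, and note that no lower bound was known for anonymous feedback. These algorithms use less information about $p$ than ours. Our lower bounds apply to all of them.

For adversarial losses that are split adversarially over $D$ rounds, Cesa-Bianchi {\em et al.}~\cite{cesa} show that the minimax regret is $\tilde\Theta(\sqrt{DKT})$. This cannot carry over to our setting, where the cost of delay is additive.

\subsection{Contributions}

\begin{itemize}[itemsep=0ex]
\item We characterize $R_T^*(p)$ up to logarithmic factors for every $p$, with no assumption on its support, tails or moments (Corollary~\ref{cor:main}).
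\item We give a closed formula when the delay is a sum of independent stages with nonincreasing mass functions (Theorem~\ref{thm:stages}). For geometric or uniform delays, it reads $\tilde\Theta(\min\{T,\sqrt{KT}+K\bar\tau^{2/3}\})$.
\item We show that every distribution allows regret $\tilde O(\sqrt{KT})+O(\tau+K\tau/\log\tau)$ (Theorem~\ref{thm:median}).
\item In the single-reward model, we show that this delay term is optimal up to a constant in the worst case, and that the exponent $2/3$ is optimal (Theorem~\ref{thm:bernoulli}).
\end{itemize}

\section{Algorithm and Regret Bounds}\label{sec:alg}

\textbf{The width of a delay distribution.} For a set of rounds $S\subseteq[n]$, define its {\em response} $y_S\in\RR^n$ by
\[
y_S(t)=\sum_{s\in S,\,s\le t}p_{t-s}.
\]
Pulling arm $a$ on $S$ contributes $\mu_ay_S$ to the expected observations. To estimate $\mu_a$ accurately, we need $y_S$ to be far from the span of the other arms' responses. For real $k\ge0$, we therefore define
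\begin{equation}\label{eq:width}
w_n(k)=\max_{\mathcal P}\ \min_{\dim W\le k}\ \max_{S\in\mathcal P}\ \dist(y_S,W),
\end{equation}
where $\mathcal P$ ranges over partitions of $[n]$ and $W$ over subspaces of $\RR^n$. The inner min-max is the Kolmogorov width \cite{pinkus} of the responses. It is easy to see that $w_n(k)$ is nondecreasing in $n$ and nonincreasing in $k$. We set
\begin{equation}\label{eq:psi}
N(\eps,k)=\min\{n\ge1:w_n(k)\ge1/\eps\},\qquad
\Psi_T(k)=\sup_{0<\eps\le1}\eps\min\{T,N(\eps,k)\}.
\end{equation}
Informally, $N(\eps,k)$ is the time needed to resolve $k$ arms to accuracy $\eps$. It is always finite (Lemma~\ref{lem:median}). Without delay, it is of order $k/\eps^2$.

\textbf{Choice of slots.} Algorithm~\ref{alg} works in epochs. Each epoch has one slot of rounds per arm, and a reference arm fills the remaining rounds. The slots are cells of an optimal partition in \eqref{eq:width}, chosen so that their responses span the largest volume.

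\textbf{Estimation and elimination.} The estimate for an arm is a weighted sum of the observations in the current epoch. Its weights are orthogonal to the responses of the other slots and to everything left over from earlier epochs. All slots and weights are deterministic, and the data only decide which arm fills a slot.

\begin{algorithm}[t]
\caption{Phased Deconvolution}\label{alg}
\begin{algorithmic}[1]
\Require Delay distribution $p$, number of arms $K$, horizon $T$
\State Set $\A_1=[K]$ and $\Lambda=8+2\log(2T^3)$.
\For{$h=1,2,\dots$, until $T$ rounds have been played}
\State Let epoch $h$ consist of the next $n_h=N(2^{-h}/\Lambda,\,h(K+1))$ rounds. View all responses as vectors indexed by these rounds.
\State Let $W_h$ be spanned by the all-ones vector, the response of the whole epoch, and the responses of the sets $S_{g,0},\dots,S_{g,K}$ for all $g<h$.
\State From a partition attaining $w_{n_h}(h(K+1))$, choose cells $S_{h,1},\dots,S_{h,K}$ whose responses, projected onto $W_h^\perp$, span the largest volume. Let $S_{h,0}$ be the rest of the epoch.
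\State For $a\in[K]$, let $\tilde y_a$ be the component of $y_{S_{h,a}}$ orthogonal to $W_h$ and to $y_{S_{h,b}}$ for all $b\in[K]\setminus\{a\}$. Set $\phi_a=\tilde y_a/\|\tilde y_a\|^2$.
\State Pull each $a\in\A_h$ on $S_{h,a}$, and pull $a_h=\min\A_h$ in all other rounds of the epoch.
\State Set $\hat\mu_a=\sum_t\phi_a(t)Y_t$ and $\A_{h+1}=\{a\in\A_h:\hat\mu_a\ge\max_{b\in\A_h}\hat\mu_b-2^{1-h}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Phased elimination with an experimental design and a fresh estimate in each epoch is standard \cite[Ch.~22]{book}. Bogunovic {\em et al.}~\cite{bogunovic} use it to pay only additively for corrupted observations, and \cite{pike} uses elimination to similar effect for rewards that spill across a switch. Both bound the bias and widen the confidence intervals, whereas we cancel the bias exactly. The maximum-volume step is the idea behind barycentric spanners \cite{awerbuch}. We do not claim that an optimal partition can be computed efficiently, but the rates in Section~\ref{sec:rates} only require blocks of equal length.
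\end{remark}

\subsection{Upper Bound on Regret}

The following guarantee is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For every delay distribution and every instance, Algorithm~\ref{alg} satisfies
\[
R_T\le1+8\sum_{h\ge1}2^{-h}\min\big\{T,\ N\big(2^{-h}/\Lambda,\,h(K+1)\big)\big\}.
\]
\end{theorem}

\subsection{Algorithm-Independent Lower Bound on Regret}

The width is defined through fixed schedules and linear estimates. The next result, proved in Appendix~\ref{app:lower}, shows that it also limits every adaptive learner.

\begin{theorem}\label{thm:lower}
There is a universal $c\in(0,1)$ such that, for every delay distribution and every algorithm, some instance of the count model has
\[
R_T\ge c\,\Psi_T(cK)/\sqrt{\log T}.
\]
If $K\ge\tau/c$, then the instance can be taken to have no background.
\end{theorem}

\textbf{Discussion.} The usual hard instance has one good arm among identical bad arms. It does not capture the difficulty here, because pooling many arms then reveals whether the good one is among them. We give the bad arms random means, as in lower bounds for adaptive sparse recovery \cite{price}. If the learner has resolved only $cK$ directions, then raising one mean can be offset by a small change to the others. This change depends on the whole transcript, which makes first-order terms in the likelihood ratio hard to control. We cancel them by considering a lowered mean alongside the raised one.

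\subsection{Matching the Upper and Lower Bounds}

Multiplying $k$ by $A\ge1$ increases $\Psi_T(k)$ by a factor of at most $\tilde O(A)$ (Lemma~\ref{lem:regular}). This gives our main result, which is proved in Appendix~\ref{app:regular}.

\begin{corollary}\label{cor:main}
For every delay distribution $p$ and all $T\ge K\ge2$,
\[
c\,(\log T)^{-2}\,\Psi_T(K)\le R_T^*(p)\le C(\log T)^{9/2}\,\Psi_T(K).
\]
\end{corollary}

\section{Explicit Rates}\label{sec:rates}

\textbf{Delays made of stages.} We call $p$ an {\em $r$-stage} distribution if it is a convolution of $r$ distributions, each with a nonincreasing mass function on $\{0,1,\dots\}$. Geometric distributions, uniform distributions on $\{0,\dots,D\}$ and discrete Pareto distributions have one stage. Triangular and Erlang-type distributions have several. The next two theorems are proved in Appendix~\ref{app:width}.

\begin{theorem}\label{thm:stages}
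For every $r$-stage distribution, with implied constants depending only on $r$,
\[
R_T^*(p)=\tilde\Theta\Big(K\max_{1\le m\le T/K}\min\Big\{m,\frac{\sqrt m}{F(m)}\Big\}\Big).
\]
In particular, for a sum of $r$ i.i.d.\ geometric or uniform delays with total mean $\bar\tau\ge1$,
\[
R_T^*(p)=\tilde\Theta\big(\min\big\{T,\ \sqrt{KT}+K\bar\tau^{\frac{2r}{2r+1}}\big\}\big).
\]
\end{theorem}

For intuition, suppose that each arm is held for $m$ rounds. About $mF(m)$ of its reward arrives soon enough to be told apart from that of the next arms, against noise of order $\sqrt m$. For geometric delays, signal and noise balance at $m=\bar\tau^{2/3}$. Smoother distributions are harder, as in statistical deconvolution \cite{fan}.

\textbf{The worst case.} Since rewards cannot arrive before their pull, the generating function of $p$ is analytic in the unit disc. This limits how much a delay can blur.

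\begin{theorem}\label{thm:median}
For every delay distribution with median at most $\tau$, Algorithm~\ref{alg} satisfies
\[
R_T\le\tilde O(\sqrt{KT})+C\Big(\tau+\frac{K\tau}{\log\tau}\Big).
\]
\end{theorem}

\textbf{Single Bernoulli rewards.} Our upper bounds cover the single-reward model, but Theorem~\ref{thm:lower} uses Poisson counts. The following lower bounds, proved in Appendix~\ref{app:bernoulli}, hold in the model of \cite{pike} itself.

\begin{theorem}\label{thm:bernoulli}
Consider the single-reward model with Bernoulli rewards.
\begin{enumerate}[label=(\roman*),itemsep=0ex]
\item If $p$ is nonincreasing and $K\ge Cp_0^{2/3}\tau\log\tau$, then every algorithm has an instance with $R_T\ge c\min\{T,\sqrt{KT}+Kp_0^{-2/3}\}$.
\item For all $K$, $T$ and $\tau$, there is a distribution on $\{0,\dots,\tau\}$ for which every algorithm has an instance with $R_T\ge c\min\{T,\sqrt{KT}+\tau+K\tau/\log\tau\}$.
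\end{enumerate}
\end{theorem}

In the single-reward model, the bounds compare as follows:
\begin{itemize}[itemsep=0ex]
\item For geometric or uniform delays with $\bar\tau\ge2$ and $K\ge C\bar\tau^{1/3}\log\bar\tau$, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{KT}+K\bar\tau^{2/3}\})$.
\item The worst-case delay term is $\Theta(\tau+K\tau/\log\tau)$, whether $\tau$ bounds the median, the mean or the support.
\item Anonymity has a polynomial cost. For geometric delays with $K=\bar\tau$ and $T=\bar\tau^{5/3}$, the regret is linear in $T$, while labeled feedback allows $\tilde O(T^{4/5})$.
\end{itemize}

\section{Conclusion}

The minimax regret under anonymous feedback is determined, up to logarithmic factors, by a width of the delay distribution. Two limitations remain. Our algorithm needs to know the distribution, and our lower bound for arbitrary distributions uses Poisson counts. We do not know whether Corollary~\ref{cor:main} holds for every $p$ when instances are restricted to one reward per pull.

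\appendix

\section{Proof of Theorem~\ref{thm:upper} (Phased Deconvolution)}\label{app:upper}

\subsection{Single Epoch Analysis}

\begin{lemma}\label{lem:epoch}
Fix an arm $a$ and an epoch $h$ that ends by round $T$. The probability that $a\in\A_h$ and $|\hat\mu_a-(\mu_a-\mu_{a_h})|>2^{-h}$ is at most $T^{-3}$.
\end{lemma}

\begin{proof}
{\em Size of the weights.} We have $\dim W_h\le2+(h-1)(K+1)$. Hence $W_h$ and any $K-1$ responses span a space of dimension at most $h(K+1)$, and some cell has its response at distance at least $2^h\Lambda$ from this space. Choosing cells greedily shows that the maximum volume is positive. At the maximum, replacing $S_{h,a}$ by another cell cannot increase $\|\tilde y_a\|$. Therefore $\|\phi_a\|=1/\|\tilde y_a\|\le2^{-h}/\Lambda$.

{\em Bias.} Write $\phi=\phi_a$, extended by zero outside the epoch. Let $Z_s$ be the sum of the rewards of pull $s$, each multiplied by the value of $\phi$ at its arrival time. We use the filtration that reveals the rewards and delays of a pull when it is made, followed by the background count of that round. Since $\phi$ is deterministic, the conditional mean of $Z_s$ is $\mu_{A_s}\sum_jp_j\phi(s+j)$.

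The arm is constant on each set $S_{g,b}$. The conditional means of all the $Z_s$ and of the weighted background counts therefore sum to
\[
\Big\la\phi,\ x+\sum_{b\in\A_h}(\mu_b-\mu_{a_h})\,y_{S_{h,b}}\Big\ra\qquad\text{for some }x\in W_h.
\]
When $a\in\A_h$, this equals $\mu_a-\mu_{a_h}$.

{\em Concentration.} Let $\sigma_s^2=\sum_jp_j\phi(s+j)^2$, so that $\sum_s\sigma_s^2\le\|\phi\|^2$. Take $\lambda=\pm1/(2\|\phi\|)$. Given the past and $M_s$, we have $|\lambda Z_s|\le M_s/2$ and $\EE Z_s^2\le M_s^2\sigma_s^2$. We now use $e^x\le1+x+\frac12x^2e^{|x|}$ and $M^2e^{M/2}\le2.2e^M$. Conditionally on the past, these give
\[
\log\EE e^{\lambda(Z_s-\EE Z_s)}\le\frac{2.2\cdot6}{8}\cdot\frac{\sigma_s^2}{\|\phi\|^2}\le\frac{2\sigma_s^2}{\|\phi\|^2}.
\]
The background obeys the same bound with $\phi(s)^2$ in place of $\sigma_s^2$. The sum $\Xi$ of all the centered terms thus satisfies $\EE e^{\lambda\Xi}\le e^4$, and $\PP(|\Xi|>\Lambda\|\phi\|)\le2e^{4-\Lambda/2}=T^{-3}$.
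\end{proof}

\subsection{Regret Analysis}

There are at most $T$ arms and $T$ epochs. With probability at least $1-1/T$, none of the events in Lemma~\ref{lem:epoch} occurs. In that case an optimal arm is never eliminated, and every arm in $\A_{h+1}$ has gap at most $4\cdot2^{-h}$. Epoch $h$ then contributes at most $8\cdot2^{-h}\min\{T,n_h\}$, which also holds for $h=1$. The failure event contributes at most $1$. \qed

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

\subsection{Hiding a Good Arm}

Let $\Theta=[\frac18,\frac14]^K$, and consider $n$ rounds of interaction on instances indexed by $\mu\in\Theta$. The {\em transcript} $\omega$ includes the observations and the learner's random seed, so it determines the actions. Let $\LL_\omega(\mu)$ be its density with respect to a measure that does not depend on $\mu$.

\begin{lemma}\label{lem:hide}
There is a universal $c_0>0$ with the following property. Let $0<\delta\le\frac1{64}$ and $\gamma>0$. Suppose that each $\omega$ has a subspace $V_\omega\subseteq\RR^K$ of dimension at most $c_0K$, and each pair $(\omega,\mu)$ has a positive semidefinite matrix $Q$, such that:
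\begin{enumerate}[label=(\alph*),itemsep=0ex]
\item If $v\perp V_\omega$, $\mu\pm v\in\Theta$ and $v^\top Qv\le1$, then $\LL_\omega(\mu+v)\LL_\omega(\mu-v)\ge\gamma\LL_\omega(\mu)^2$.
\item For every $\mu\in\Theta$, we have $\delta^2\,\EE_\mu\tr Q\le c_0K$.
\end{enumerate}
Then $\EE_\mu\sum_{t\le n}(\max_a\mu_a-\mu_{A_t})\ge\gamma\delta n/512$ for some $\mu\in\Theta$.
\end{lemma}

\begin{proof}
Draw $\mu_j=\frac3{16}+\delta\xi_j$, where the $\xi_j$ are independent with density proportional to $(1-x^2)^4$ on $(-1,1)$. Let $\pi$ be the density of $\mu$, and let $\PP_0$ be the joint law of $(\mu,\omega)$. Put $g_j=(1-\xi_j)^{-2}+(1+\xi_j)^{-2}$, and note that $\EE g_j^2$ is a finite constant. With $\Pi$ the orthogonal projection onto $V_\omega$, define
\[
q_a=3\delta\,\Pi e_a,\qquad v_a=3\delta e_a-q_a,\qquad U_a=9\sum_j\Pi_{ja}^2\,g_j .
\]

{\em Choice of the arm.} Since $\sum_a\Pi_{ja}^2=\Pi_{jj}$ and $\sum_j\Pi_{jj}^2\le c_0K$, we have
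\[
\sum_aU_a\le9\sqrt{c_0K}\,\|g\|,\qquad\sum_av_a^\top Qv_a\le9\delta^2\tr Q .
\]
Let $E_a$ be the event that arm $a$ is pulled at most $n/2$ times. It fails for at most one arm. Let $G_a=E_a\cap\{U_a\le\frac12\}\cap\{v_a^\top Qv_a\le1\}$. By Markov's inequality and (b),
\[
\frac1K\sum_a\PP_0(G_a)\ge\frac12-18\sqrt{c_0\EE g_1^2}-9c_0\ge\frac14
\]
for small enough $c_0$. Fix an arm $a$ with $\PP_0(G_a)\ge\frac14$.

{\em Cost under the prior.} On $G_a$, we have $3|\Pi_{ja}|<1-|\xi_j|$ for all $j$. Hence $\mu\pm q_a$ lie in the support of $\pi$, and $\mu\pm v_a=(\mu\mp q_a)\pm3\delta e_a\in\Theta$. Moreover,
\begin{equation}\label{eq:prior}
\frac{\pi(\mu+q_a)\pi(\mu-q_a)}{\pi(\mu)^2}
=\prod_j\Big(1-\frac{9\Pi_{ja}^2}{(1-\xi_j)^2}\Big)^4\Big(1-\frac{9\Pi_{ja}^2}{(1+\xi_j)^2}\Big)^4
\ge(1-U_a)^4\ge\frac1{16}.
\end{equation}

{\em Change of measure.} Let $\PP_\pm$ be the law of $\omega$ when the parameter is a draw from $\pi$ shifted by $\pm3\delta e_a$. For each fixed $\omega$, the vector $q_a$ does not depend on $\mu$, so we may translate the integration variable:
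\[
\PP_\pm(E_a)=\int_{E_a}\int\pi(\mu\mp q_a)\,\LL_\omega(\mu\pm v_a)\,d\mu\,d\omega .
\]
We restrict both integrals to $G_a$ and apply Cauchy--Schwarz, \eqref{eq:prior} and (a), which gives
\[
\PP_+(E_a)\ge\PP_+(E_a)\PP_-(E_a)\ge\frac{\gamma}{16}\PP_0(G_a)^2\ge\frac\gamma{256}.
\]
Under $\PP_+$, arm $a$ exceeds every other arm by at least $\delta$, so the regret on $E_a$ is at least $\delta n/2$.
\end{proof}

\subsection{Application to the Count Model}

Fix $\eps\in(0,1]$ and put $k=c_0K/2$. We show that some instance has regret at least $c\,\eps\min\{T,N(\eps,k)\}/\sqrt{\log T}$. If $N(\eps,k)=1$, the first round suffices. Otherwise let $n=\min\{T,N(\eps,k)-1\}$, so that $w_n(k)<1/\eps$.

Take $\beta=1$. Let $S_a$ be the rounds in which arm $a$ is pulled, and let $x_t=(y_{S_a}(t))_{a\in[K]}$. By Poisson splitting, the numbers of rewards that a pull delivers at different lags are independent. Given the past and $A_t$, the observation $Y_t$ is therefore Poisson with mean $\lambda_t=\beta+\la x_t,\mu\ra$. It follows that
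\begin{equation}\label{eq:poisson}
\frac{\LL_\omega(\mu+v)\LL_\omega(\mu-v)}{\LL_\omega(\mu)^2}
=\prod_t\Big(1-\frac{\la x_t,v\ra^2}{\lambda_t^2}\Big)^{Y_t}
\ge1-\sum_t\frac{Y_t\la x_t,v\ra^2}{\lambda_t^2}.
\end{equation}

The nonempty sets $S_a$ partition $[n]$, so some subspace $W$ with $\dim W\le k$ is within $1/\eps$ of every $y_{S_a}$. Let $\tilde y_a$ be the component of $y_{S_a}$ orthogonal to $W$, and let $\tilde x_t=(\tilde y_a(t))_a$. Let $V_\omega$ be the orthogonal complement of the kernel of $v\mapsto\sum_av_a(y_{S_a}-\tilde y_a)$. Then $\dim V_\omega\le k$, and $\la x_t,v\ra=\la\tilde x_t,v\ra$ for all $v\perp V_\omega$.

Set $Q=512\sum_tY_t\tilde x_t\tilde x_t^\top$. Since $\lambda_t\ge\frac1{16}$, inequality \eqref{eq:poisson} gives condition (a) with $\gamma=\frac12$. Since $\lambda_t\le\frac54$, we also have
\[
\EE\tr Q\le512K\eps^{-2}\,\EE\max_tY_t\le512K\eps^{-2}\log\sum_t\EE e^{Y_t}\le512K\eps^{-2}(3+\log T).
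\]
Thus (b) holds with $\delta=c\eps/\sqrt{\log T}$, and Lemma~\ref{lem:hide} proves the claim.

If $\tau\le k$, we can instead take $\beta=0$ and add $x_t$ to $V_\omega$ for all $t\le\min\{\tau,n\}$. These rounds then drop out of \eqref{eq:poisson}, and every later round has $\lambda_t\ge F(t)/8\ge\frac1{16}$. The rest of the argument is unchanged. \qed

\section{Proofs of Corollary~\ref{cor:main} and Theorems~\ref{thm:stages}--\ref{thm:median} (Width Estimates)}\label{app:width}

Let $P$ be the $n\times n$ lower triangular matrix with entries $p_{t-s}$, so that $y_S=P\mathbf 1_S$. The norm of a Toeplitz matrix is at most the $\ell_1$ norm of its coefficients, and in particular $\|P\|\le1$. We also use the Eckart--Young theorem: the squared distances from the columns of a matrix to a $k$-dimensional subspace sum to at least the sum of its squared singular values beyond the $k$ largest.

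\subsection{Regularity in the Number of Arms}\label{app:regular}

\begin{lemma}\label{lem:volume}
Let $M$ have $J$ columns, with $\|M\|\le u$ and $\det(M^\top M)\ge v^{2J}$ for some $v>0$. Let $\ell\ge\log_2(2u/v)$. Then every subspace of dimension at most $J/(2\ell)$ is at distance at least $v/\sqrt{8\ell}$ from some column.
\end{lemma}

\begin{proof}
If exactly $j$ singular values are at least $v/2$, then $u^j(v/2)^{J-j}\ge v^J$, and so $j\ge J/\ell$. The squared distances therefore sum to at least $\frac J{2\ell}\cdot\frac{v^2}4$.
\end{proof}

\begin{lemma}\label{lem:regular}
For $A\ge1$ and $k\ge0$, we have $\Psi_T(Ak)\le CA(\log T)^{3/2}\Psi_T(k)$.
\end{lemma}

\begin{proof}
Let $\ell=\log_2(2T)$ and $J=\lceil2A\ell\rceil$. It suffices to prove, for all $\eps\le1$, that
\[
\min\{T,N(\eps\sqrt{8\ell},Ak)\}\le J\min\{T,N(\eps,k)\}.
\]
We may assume that $n=N(\eps,k)\le T$. From an optimal partition of $[n]$, greedily choose $k'=\lfloor k\rfloor+1$ cells, each with its response at distance at least $1/\eps$ from the span of the preceding ones. Repeat these cells in each of $J$ consecutive blocks of length $n$, and let $M$ have their $Jk'$ responses as columns. The cells are disjoint and have size at most $n$, so $\|M\|\le\sqrt n$.

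Order the columns from the last block to the first, and in greedy order within a block. Responses from later blocks vanish on the current block. Restricting to that block shows that each column is at distance at least $1/\eps$ from the span of its predecessors. Hence $\det(M^\top M)\ge\eps^{-2Jk'}$. Since $Jk'/(2\ell)\ge Ak$, Lemma~\ref{lem:volume} gives $w_{Jn}(Ak)\ge1/(\eps\sqrt{8\ell})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The lower bound follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:regular}. In Theorem~\ref{thm:upper}, term $h$ of the sum is at most $\Lambda\Psi_T(2hK)\le Ch(\log T)^{5/2}\Psi_T(K)$. We use this for $h\le\log_2T$. The other terms sum to at most $2$, and $\Psi_T(K)\ge1$.
\end{proof}

\subsection{Delays Made of Stages}

\begin{lemma}\label{lem:stages}
For each $r$, there is $c_r\in(0,1]$ such that every $r$-stage distribution satisfies, for all integers $J,m\ge1$,
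\[
w_{Jm}\big((r+1)J\big)\le(2r)^r\sqrt m\,F(m),\qquad w_{Jm}(c_rJ)\ge c_r\sqrt m\,F(m).
\]
\end{lemma}

\begin{proof}
Let $n=Jm$, and let $P_i$ and $F_i$ be the analogs of $P$ and $F$ for stage $i$. Then $P=P_1\cdots P_r$. Put $G=\prod_iF_i(m)$. Each $F_i$ is concave, so for $1\le j\le m$,
\begin{equation}\label{eq:FG}
G\ge F(j)\ge\prod_iF_i(\lceil j/r\rceil)\ge\Big(\frac j{rm}\Big)^rG .
\end{equation}
Let $Z$ be the shift by one round. A nonincreasing mass function differs from its shift by $j$ rounds by exactly twice its first $j$ masses in $\ell_1$. Hence
\begin{equation}\label{eq:shift}
\|(I-Z^j)P_i\|\le2F_i(j).
\end{equation}

{\em Upper bound.} Split $[n]$ into $J$ blocks of length $m$, and let $B$ be the projection that averages within blocks. For any $y$,
\[
\|(I-B)y\|^2=\frac1m\sum_{t<t'\text{ in one block}}(y_t-y_{t'})^2\le\frac1m\sum_{j=1}^{m-1}\|(I-Z^j)y\|^2 .
\]
By \eqref{eq:shift}, the matrix $E=\prod_i\big((I-B)P_i\big)$ has norm at most $2^rG$. A telescoping sum shows that $P-E$ has rank at most $rJ$. Given a partition, let $W$ be spanned by the range of $P-E$ and the responses of the cells with more than $m$ rounds, of which there are fewer than $J$. Every other response is within $2^rG\sqrt m$ of $W$, and $G\le r^rF(m)$ by \eqref{eq:FG}.

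{\em Lower bound.} Take the blocks as cells, and let $X$ be the $n\times J$ matrix of their indicators. The matrix $M=X^\top(I-Z^m)^rPX$ is lower triangular. By \eqref{eq:FG}, its diagonal entries equal $\sum_{j\le m}F(j)\ge mG/((r+1)r^r)$. Lower triangular Toeplitz matrices commute, so \eqref{eq:shift} gives $\|M\|\le2^rmG$. Thus Lemma~\ref{lem:volume} applies with $\ell$ depending only on $r$. The columns of $M$ are the images of the responses under $X^\top(I-Z^m)^r$, which has norm at most $2^r\sqrt m$. The claim follows from $G\ge F(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stages}]
Put $\eps_m=\min\{1,1/(\sqrt mF(m))\}$ and $\Phi=\max_{m\le T/K}Km\eps_m$. Note that $\Phi\ge K$.

For $m\le T/K$ and $\eps=\eps_m/(2(2r)^r)$, Lemma~\ref{lem:stages} gives $N(\eps,(r+1)K)>Km$. Hence $\Psi_T((r+1)K)\ge\Phi/(2(2r)^r)$.

Conversely, fix $\eps\le1$, and let $n=\min\{T,N(\eps,K)\}$, $J=\lceil K/c_r\rceil$ and $m=\lfloor(n-1)/J\rfloor$. If $m=0$, then $\eps n\le J$. Otherwise $m\le T/K$ and $c_r\sqrt mF(m)\le w_{Jm}(K)<1/\eps$, so $\eps n\le2Jm\eps_m/c_r$. In both cases $\eps n\le4\Phi/c_r^2$.

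Lemma~\ref{lem:regular} and Corollary~\ref{cor:main} now give $R_T^*(p)=\tilde\Theta(\Phi)$. In the stated examples, \eqref{eq:FG} shows that $F(m)$ is of order $\min\{1,m/\bar\tau\}^r$. The maximum is then attained, up to constants, at $m=\min\{T/K,\bar\tau^{2r/(2r+1)}\}$ or at $m=T/K$.
\end{proof}

\subsection{Delays with a Given Median}

\begin{lemma}\label{lem:median}
For integers $m\ge1$ and $J\ge L:=\lceil\tau/m\rceil$, we have $w_{40Jm}(J/4)\ge\sqrt m\,e^{-39L}$.
\end{lemma}

\begin{proof}
Split time into blocks $B_0,B_1,\dots$ of length $m$. Let $\kappa_j$ be the probability that a reward from a uniformly random round of $B_0$ arrives in $B_j$. Then $\sum_{j\le L}\kappa_j\ge\frac12$. Put $\kappa(z)=\sum_j\kappa_jz^j$ and $\rho=e^{-L/J}\in[1/e,1)$. We have $|\kappa|\le1$ in the unit disc, and $\kappa(\rho/2)\ge\frac12(2e)^{-L}\ge e^{-3L}$.

The function $\log|\kappa|$ is subharmonic and nonpositive, and the Poisson kernel of the circle $|z|=\rho$ at the point $\rho/2$ is at least $\frac13$. The average of $-\log|\kappa|$ over this circle is therefore at most $9L$. Hence the set $\Omega=\{\varphi:|\kappa(\rho e^{i\varphi})|<e^{-36L}\}$ has normalized measure at most $\frac14$.

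The quadratic form $u\mapsto\frac1{2\pi}\int_\Omega|\sum_{j<J}u_je^{ij\varphi}|^2d\varphi$ on $\RR^J$ has trace at most $J/4$. It is thus at most $\frac12\|u\|^2$ on a subspace of dimension at least $J/2$. For $u$ in this subspace, put $x_j=\rho^{-j}u_j$, so that $\|x\|\le e^L\|u\|$. By Parseval's identity,
\[
\sum_j(\kappa*x)_j^2\,\rho^{2j}\ge\tfrac12e^{-72L}\|u\|^2\ge\tfrac12e^{-74L}\|x\|^2 .
\]
The terms with $j\ge40J$ contribute at most $e^{-80L}\|x\|^2$. It follows that $\sum_{j<40J}(\kappa*x)_j^2\ge e^{-76L}\|x\|^2$.

The vector $\sum_{j<J}x_jy_{B_j}\in\RR^{40Jm}$ has block sums $m(\kappa*x)_j$, so its norm is at least $\sqrt me^{-38L}\|x\|$. The matrix of the first $J$ block responses therefore has at least $J/2$ singular values that are at least $\sqrt me^{-38L}$. By Eckart--Young, every subspace of dimension at most $J/4$ is at distance at least $\frac12\sqrt me^{-38L}$ from one of these responses.
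\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
Let $m(\eps)$ be the least $m$ with $\sqrt me^{-39\lceil\tau/m\rceil}\ge1/\eps$. For an integer $k\ge1$, Lemma~\ref{lem:median} with $J=\max\{4k,L\}$ gives $N(\eps,k)\le C(\tau+k\,m(\eps))$.

We always have $m(\eps)\le C(\tau+\eps^{-2})$. If $\eps\ge\tau^{-1/8}$, then $m(\eps)\le C\tau/\log\tau$, because $m\ge156\tau/\log\tau$ implies $e^{-39\tau/m}\ge\tau^{-1/4}$. Theorem~\ref{thm:upper} therefore gives
\[
R_T\le C\Big(\tau+\frac{K\tau}{\log\tau}+K\tau\sum_{h:\,2^h\Lambda>\tau^{1/8}}h2^{-h}+\sum_h2^{-h}\min\{T,hK4^h\Lambda^2\}\Big).
\]
The last sum is $\tilde O(\sqrt{KT})$. If $\Lambda\le\tau^{1/16}$, the third term is $O(K\tau^{31/32})=O(K\tau/\log\tau)$. Otherwise it is at most $2K\Lambda^{16}=\tilde O(\sqrt{KT})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bernoulli} (Single Bernoulli Rewards)}\label{app:bernoulli}

Anonymous feedback can be simulated from ordinary bandit feedback. The lower bound $c\sqrt{KT}\ge cK$ for Bernoulli bandits \cite{auer} therefore applies, and it remains to prove the delay terms. We reduce to a learner that sees sums of rewards over pools of pulls.

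\subsection{Sums of Bernoulli Variables}

\begin{lemma}\label{lem:bernoulli}
For $\theta\in[\frac18,\frac14]^n$, let $f(\theta)$ be the probability that independent Bernoulli$(\theta_i)$ variables sum to a given $s\in\{0,\dots,n\}$. Put $z=(s-\sum_i\theta_i)/\sqrt n$. Then, for every $u\in\RR^n$,
\[
u^\top\nabla^2\log f(\theta)\,u\ge-C(1+z^2)^2\,\frac{(\sum_iu_i)^2+\|u\|^2}n .
\]
\end{lemma}

\begin{proof}
Let primes denote derivatives in direction $u$. We bound $|f''|/f$ and $(f'/f)^2$.

Suppose that $|z|>\sqrt n/20$. Differentiating the probability of each outcome gives $|f'|\le8\|u\|_1f$ and $|f''|\le64\|u\|_1^2f$. This suffices, since $\|u\|_1^2\le n\|u\|^2\le Cz^4\|u\|^2/n$.

Otherwise, let $g_i(x)=1+\theta_i(x-1)$ and $G=\prod_ig_i$, so that $f$ is the coefficient of $x^s$ in $G$. For $\rho\in[\frac12,2]$, the tilted means $\tilde\theta_i=\theta_i\rho/g_i(\rho)$ lie in $[\frac1{15},\frac25]$ and satisfy $\tilde\theta_i-\theta_i=\theta_i(1-\theta_i)(\rho-1)/g_i(\rho)$. At both endpoints this difference exceeds $\frac1{20}$ in absolute value. Hence some $\rho\in[\frac12,2]$ has $\sum_i\tilde\theta_i=s$, and $|\rho-1|\le12|z|/\sqrt n$.

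If a sum of independent Bernoulli variables has an integer mean, then this mean is a mode \cite{darroch}. Applying this and Chebyshev's inequality to the tilted sum gives $f\ge c\rho^{-s}G(\rho)/\sqrt n$. For $x=\rho e^{i\varphi}$ with $|\varphi|\le\pi$, we have $|G(x)|\le G(\rho)e^{-cn\varphi^2}$ and $|x-1|\le|\rho-1|+|\varphi|$. Therefore
\begin{equation}\label{eq:saddle}
\frac{\rho^{-s}}f\int_{-\pi}^\pi|G(x)|\,|x-1|^j\,d\varphi\le C\Big(\frac{1+z^2}n\Big)^{j/2}\qquad(j\le4).
\end{equation}
Put $\psi_i=(x-1)/g_i=(x-1)-\theta_i(x-1)^2/g_i$. Then
\[
G'=G\sum_iu_i\psi_i,\qquad G''=G\Big[\Big(\sum_iu_i\psi_i\Big)^2-\sum_iu_i^2\psi_i^2\Big].
\]
On the circle we have $|g_i|\ge\frac14$. Thus $|\psi_i|\le4|x-1|$ and $|\sum_iu_i\psi_i|\le|x-1||\sum_iu_i|+|x-1|^2\sqrt n\|u\|$. Cauchy's formula for $f'$ and $f''$, together with \eqref{eq:saddle}, completes the proof.
\end{proof}

\subsection{Pools}

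For $\mu\in\Theta$, give arm $a$ Bernoulli rewards with mean $\frac12(\mu_a+\frac3{16})$. A fair coin makes each pull either {\em live}, with mean $\mu_a$, or {\em neutral}, with mean $\frac3{16}$.

A {\em pooling} of the first $n$ rounds is side information, drawn before play and independently of $\mu$, that includes these coins and specifies disjoint nonempty pools of rounds. We require that, given the side information:
\begin{itemize}[itemsep=0ex]
\item The arrival times are independent, and rewards from outside the pools arrive after round $n$.
\item All members of a pool have the same arrival-time distribution, which puts no mass before the pool's last round.
\end{itemize}
Pool $k$ has $n_k$ members, of which $l_k$ are live. Each pool is declared either {\em coarse} or {\em fine}.

\begin{lemma}\label{lem:pool}
There is a universal $c_1>0$ with the following property. If a pooling has at most $c_1K$ coarse pools and $\EE\sum_{k\text{ fine}}l_k^2/n_k\le c_1K$, then every algorithm has an instance with regret at least $cn$ in the first $n$ rounds.
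\end{lemma}

\begin{proof}
Reveal the side information at the start, and reveal the sum $s_k$ of the rewards in pool $k$ at the end of its last round. Drawing $s_k$ independent arrival times at that moment reproduces the anonymous observations. It therefore suffices to treat a learner that sees only this information.

The side information, the seed and the sums determine all actions. Summing over the rewards consistent with the sums gives $\LL_\omega(\mu)=\prod_kf_k$, where $f_k$ is the function in Lemma~\ref{lem:bernoulli} for pool $k$. Let $z_k$ be the corresponding value of $z$, and let $\chi_k\in\RR^K$ count the live pulls of each arm in the pool. Let $V_\omega$ be spanned by the vectors $\chi_k$ of the coarse pools, and set
\[
Q=\sum_k\frac{(1+z_k^2)^2}{n_k}\Big(\diag(\chi_k)+\mathbf 1\{k\text{ is fine}\}\chi_k\chi_k^\top\Big).
\]
Suppose that $v\perp V_\omega$ and $v^\top Qv\le1$. Then $|\la\chi_k,v\ra|\le\sqrt{n_k}$ for every pool, so $z_k$ changes by at most $1$ between $\mu$ and $\mu\pm v$. Integrating Lemma~\ref{lem:bernoulli} twice along this segment gives condition (a) of Lemma~\ref{lem:hide} with a universal $\gamma$.

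Given the side information, $\sqrt{n_k}z_k$ is a sum of $n_k$ bounded martingale differences, so $\EE(1+z_k^2)^2\le C$. Hence $\EE\tr Q\le Cc_1K$, and (b) holds with $\delta=\frac1{64}$ for small enough $c_1$. The true gaps are half of those of $\mu$, which only affects the constant.
\end{proof}

\subsection{Nonincreasing Distributions: Part (i)}

We may assume that $p_0\le\frac1{64}$, since otherwise the bound $c\sqrt{KT}$ suffices. Let $m$ be the largest power of two not exceeding $p_0^{-2/3}$, and let $\ell=\log_2(2m)$.

\textbf{The pooling.} A nonincreasing distribution is a mixture of uniform ones. Pull $s$ draws $H_s$ with $\PP(H_s=h)=h(p_{h-1}-p_h)$, and its reward arrives uniformly in the window $[s,s+H_s)$. Note that $\EE[\mathbf 1\{H_s\ge h\}/H_s]=p_{h-1}$.

Label each live pull by the largest dyadic interval $[ib,(i+1)b)$ that contains its arrival time and lies in its window. Label each neutral pull in the same way, but with the length capped at an independent random power of two $b\le m$. The cap equals $b$ with probability $\alpha_b\ge\frac14(\frac bm+\frac1\ell)$, which is possible because these lower bounds sum to less than one.

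Given its coin, window, cap and label, an arrival time is uniform on the label. Pulls with a common label that starts by round $n$ thus form a pool. We call a pool coarse if its label is longer than $m$. There are at most $n/m\le2np_0^{2/3}$ coarse pools.

\textbf{A fine pool.} Fix a label $I=[t,t+b)$ with $b\le m$ and $t\le n$. For each $h$, the interval $I$ is a maximal dyadic subinterval of $[s,s+h)$ for at most $b$ values of $s$. Each of these leads to an arrival in $I$ with probability $b/h$. The expected number of live members is therefore $\lambda\le b^2p_0$. The expected number $\nu$ of neutral members satisfies
\[
\nu\ge\frac{\alpha_bb}2\sum_{j=b-1}^{t+b-2}p_j\ge\frac{\alpha_bb}8\min\Big\{1,\frac t{\tau+1}\Big\}.
\]
The second step uses monotonicity and $\sum_{j=b-1}^{b-1+\tau}p_j\ge\frac12-mp_0\ge\frac14$.

Expand $l_I^2$ as a sum over ordered pairs of pulls. Given that one or two specified pulls are live members, $n_I$ stochastically dominates $\max\{1,X\}$, where $X$ has the unconditional law of the neutral count. Since $X$ is a sum of independent indicators, $\EE\frac1{1+X}\le\int_0^1e^{-\nu(1-x)}dx\le1/\nu$. Counting an empty pool as zero, we obtain
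\[
\EE[l_I^2/n_I]\le2(\lambda+\lambda^2)/\nu .
\]

\textbf{Summing over pools.} Summing over $t=b,2b,\ldots\le n$ and then over powers of two $b\le m$ gives
\begin{align*}
\EE\sum_{k\text{ fine}}\frac{l_k^2}{n_k}
&\le C(n+\tau\log\tau)\sum_b\frac{p_0+b^2p_0^2}{\alpha_b}\\
&\le C(n+\tau\log\tau)(p_0\ell^2+m^2p_0^2)\le C(n+\tau\log\tau)\,p_0^{2/3}.
\end{align*}
By the assumption on $K$, Lemma~\ref{lem:pool} applies with $n=\min\{T,\lfloor cKp_0^{-2/3}\rfloor\}$. \qed

\subsection{The Worst Case: Part (ii)}

With the constant delay $\tau$, nothing is observed in the first $\tau$ rounds, which forces regret $\frac12\min\{T,\tau\}$. Together with the bound $c\sqrt{KT}$, this settles the cases $K\le C\log\tau$ and $\tau\le C$.

Otherwise, let $L=\lceil\log\tau\rceil$ and $b=\lfloor\tau/33\rfloor$. Give each reward a counter that starts at zero and advances with probability $L/(8b)$ in each round after its pull. The delay is the time taken to reach $L$, truncated at $\tau$.

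Split time into blocks of length $b$. Call a pull {\em regular} if its counter is below $L$ at the end of its block and reaches $L$ within a further $32b$ rounds. By Chernoff bounds, a pull is irregular with probability at most $(e/8)^L+e^{-9L/8}\le2/\tau$.

Regular pulls are unaffected by the truncation. Those with the same block and the same counter value at the end of the block have the same arrival-time distribution, and we group them into a coarse pool. Each irregular pull forms a fine pool by itself. There are at most $L(n/b+1)$ coarse pools, and $\EE\sum_{k\text{ fine}}l_k^2/n_k\le2n/\tau$. Lemma~\ref{lem:pool} therefore applies with $n=\min\{T,\lfloor cK\tau/\log\tau\rfloor\}$. Since $K\tau/\log\tau\ge\tau$ in this case, the claim follows. \qed

\end{document}
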